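\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\U}{\mathrm U}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\gant}{\gamma_{\mathrm{ant}}}
\newcommand{\pidia}{\pi_{\mathrm{dia}}}
\newcommand{\mua}{\mu_{\mathrm{abs}}}
\newcommand{\nua}{\nu_{\mathrm{abs}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Pinwheel Transports in Nonconvex\\ Quadratic-Form Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
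\maketitle

\begin{abstract}
For symmetric marginals, the diamond transport solves the quadratic-form optimal transport problem with rectangular cost $|x-x'|^p|y-y'|^q$ when $1<p,q\le2$. We ask what replaces it above exponent two, where the problem is nonconvex. The diamond splits into two mirror-image Monge transports, which we call pinwheels. For all $p,q>2$, they are the only minimizers among diamond-type transports. We give a criterion for their optimality among all couplings. It applies to exponents near two whenever the marginals have bounded densities and compact supports avoiding the origin, and to every pair of exponents above two for suitable marginals. For marginals such as the Gaussian, the pinwheels are the limits of minimizers as the exponents decrease to two. For uniform marginals and $p=q$ slightly above two, there are exactly two minimizers: pinwheels whose four blades end in small hooks. In the proofs, reverse regularity of a kernel takes the place of positive definiteness.

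\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 62H05; 90C26
\end{abstract}

\section{Introduction}

The \emph{pinwheel copula} is the uniform distribution on four segments: the one joining $(3/4,3/4)$ to $(1,1/2)$, and its images under the quarter turns about the center of the unit square. It is induced by a map, and it differs from its mirror image. The average of the two is the diamond copula of Wang and Zhang \cite{WZ1,WZ2}; see Figure~\ref{fig}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.7,line cap=round,line join=round]
\begin{scope}
\draw (-1,-1) rectangle (1,1);
\draw[very thick] (1,0)--(0,1)--(-1,0)--(0,-1)--cycle;
\node[below] at (0,-1.05) {\small diamond};
\end{scope}
\begin{scope}[xshift=2.7cm]
\draw (-1,-1) rectangle (1,1);
\draw[dotted] (1,0)--(0,1)--(-1,0)--(0,-1)--cycle;
\foreach \a in {0,90,180,270} {\draw[very thick,rotate=\a] (0.5,0.5)--(1,0);}
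\node[below] at (0,-1.05) {\small pinwheel};
\end{scope}
\begin{scope}[xshift=5.4cm]
\draw (-1,-1) rectangle (1,1);
\draw[dotted] (1,0)--(0,1)--(-1,0)--(0,-1)--cycle;
\foreach \a in {0,90,180,270}
 {\draw[very thick,rotate=\a] (0.5,0.5)--(0.8,0.2)--(1,0.1)--(0.8,0);}
\node[below] at (0,-1.05) {\small hooked pinwheel};
\end{scope}
\end{tikzpicture}
\caption{Three couplings of uniform marginals. The right panel shows a minimizer from Theorem~\ref{thm:uniform}, with the hooks enlarged.}
\label{fig}
\end{figure}

The diamond copula comes from quadratic-form optimal transport (QOT) \cite{WZ1}. The rectangular QOT problem for probability measures $\mu,\nu$ on $\R$ is to
\[
 \text{minimize}\quad
 \Q_{p,q}(\pi):=\iint |x-x'|^p|y-y'|^q\dd\pi(x,y)\dd\pi(x',y')
\]
over the set $\Pi(\mu,\nu)$ of their couplings. When $p=q$, the objective is the $p$-th moment of the area of the rectangle spanned by two independent samples, and minimizing it amounts to maximizing a Gromov--Wasserstein distortion.

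Let the marginals be symmetric about zero. The diamond transport $\pidia$ matches $|X|$ and $|Y|$ antimonotonically and draws the two signs independently. By \cite[Theorem 4]{WZ2}, it is the only minimizer for $1<p,q<2$. At $p=q=2$ it becomes one minimizer among many. Any \emph{diamond-type} transport, meaning any coupling with the same matching of absolute values, is then optimal provided that $\E[XY]=0$. Such a degeneracy suggests a transition. What lies on the other side of it?

The method of \cite{WZ2} cannot tell, because it relies on convexity in $\pi$, which is lost above exponent two. We show that the reflection symmetry breaks there. The sign of $XY$ stops being random: it takes one value below a threshold for $|X|$ and the opposite value above it. We call the two resulting couplings \emph{pinwheel transports}. Our results are the following, for symmetric atomless marginals whose absolute values are supported on intervals.

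\begin{itemize}
\item For all $p,q\ge2$ other than $p=q=2$, exactly two diamond-type transports are best in their class, and they are mirror-image pinwheels (Theorem~\ref{thm:type}). The threshold solves one scalar equation. The diamond is not even a local minimizer.

\item We prove a lower bound for $\Q_{p,q}$ on all couplings that is attained by the pinwheels (Theorem~\ref{thm:criterion}). It shows that they are the only global minimizers for exponents near two, if the marginals have bounded densities and compact supports avoiding zero. The same holds for arbitrary $p,q>2$ and suitable marginals (Theorem~\ref{thm:exact}).

\item Under a moment condition alone, global minimizers approach the pinwheels as $p,q\downarrow2$ (Theorem~\ref{thm:selection}). The minimizer therefore jumps at exponent two.

\item For uniform marginals and $p=q$ slightly above two, there are exactly two global minimizers (Theorem~\ref{thm:uniform}). Each coincides with a pinwheel except for four hooks, whose size is $(\frac94\log3-\frac{10}3\log2)(p-2)$ to leading order.
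\end{itemize}

The closest earlier results are \cite[Theorems 11 and 14]{WZ1} and \cite[Theorem 4]{WZ2}, which stop at exponent two. We know of no earlier solution of the rectangular problem beyond it. We take from \cite{WZ2} the description of couplings by radii and signs, and the solution at $p=q=2$. Other nonconvex QOT problems are solved in \cite[Section 5]{WZ1}, with monotone, X-shaped or V-shaped minimizers.

Our starting point is that the kernel governing the signs is \emph{reverse regular}, in the sense of Karlin \cite{Karlin}, when $p>2$. After one square is split off, a change of signs makes the remaining kernel nonpositive. That forms of this kind are easy to minimize is well known; see, e.g., \cite{CD}. The proof of Theorem~\ref{thm:selection} follows the scheme of first-order $\Gamma$-convergence \cite{AB}, and a selection by varying the exponent appears for classical transport in \cite{Juillet}. The hooks are built from nested sublevel sets as in \cite{CMP}, and analyzed with a quantitative bathtub principle (compare \cite[Theorem 1.14]{LL}). A similar loss of symmetry at a degenerate pair of exponents is known for interaction energies without marginal constraints \cite{DLM}.

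Section~\ref{sec:setup} introduces notation, and Section~\ref{sec:type} solves the problem within the diamond-type class. The results on global minimizers are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} records what remains open.

\section{Setup and notation}\label{sec:setup}

Write $\mua$ for the image of $\mu$ under $x\mapsto|x|$. We always assume that $\mu,\nu$ are symmetric about zero and atomless, and that the supports $I$ of $\mua$ and $J$ of $\nua$ are intervals. Unless stated otherwise, $p,q\ge2$, $(p,q)\ne(2,2)$, and $\mu,\nu$ have finite moments of orders $p,q$, respectively. Minimizers exist by weak compactness and lower semicontinuity.

The quantiles
\[
 r_t:=F_{\mua}^{-1}(t),\qquad s_t:=F_{\nua}^{-1}(1-t),\qquad 0<t<1,
\]
are positive, continuous and strictly monotone. The antimonotone coupling $\gant$ is the law of $(r_T,s_T)$ for $T\sim\U(0,1)$.

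Given $(X,Y)\sim\pi$, write $X=\varepsilon R$ and $Y=\eta S$, with radii $R,S>0$ and signs $\varepsilon,\eta$, and put $\theta=\varepsilon\eta$. The law of $(R,S)$ is denoted by $\gamma$, and primes denote an independent copy. Symmetry of the marginals means that
\begin{equation}\label{eq:sym}
 \E[\varepsilon\mid R]=\E[\eta\mid S]=0.
\end{equation}
Define
\[
 A_p(r,r'):=\frac{(r+r')^p-|r-r'|^p}{2},\qquad
 B_p(r,r'):=\frac{(r+r')^p+|r-r'|^p}{2}.
\]
When arguments are omitted, a kernel labeled $p$ is evaluated at the first radii and a kernel labeled $q$ at the second radii. Since $|X-X'|^p=B_p-\varepsilon\varepsilon'A_p$,
\begin{equation}\label{eq:split}
\begin{gathered}
 \Q_{p,q}(\pi)=\E[B_pB_q]+\E[\theta\theta'A_pA_q]-\mathcal R(\pi),\\
 \text{where}\quad \mathcal R(\pi):=\E[\eta\eta'B_pA_q]+\E[\varepsilon\varepsilon'A_pB_q].
\end{gathered}
\end{equation}
We use this for compactly supported marginals, or when $\gamma=\gant$. In the latter case all terms are finite because $\E[R^pS^q]\le\E[R^p]\E[S^q]$.

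A coupling is \emph{diamond-type} if $\gamma=\gant$; by \cite[Theorem 1]{WZ2}, this is equivalent to $\pi\ll\pidia$. Either radius then determines $T$, so by \eqref{eq:sym} the coupling is determined by $k(t):=\E[\theta\mid T=t]$. Every measurable $k:(0,1)\to[-1,1]$ occurs, and we write $\pi_k$ for the corresponding coupling. The diamond transport has $k=0$. Since $\mathcal R(\pi_k)=0$,
\begin{equation}\label{eq:K}
\begin{gathered}
 \Q_{p,q}(\pi_k)=\Q_{p,q}(\pidia)+\iint K(t,t')k(t)k(t')\dd t\dd t',\\
 \text{where}\quad K(t,t'):=A_p(r_t,r_{t'})A_q(s_t,s_{t'}).
\end{gathered}
\end{equation}
For $u\in(0,1)$, the \emph{pinwheel transports} $\pi^+_u$ and $\pi^-_u$ are given by $k(t)=\pm\sgn(t-u)$. Under either of them, each of $X,Y$ is a function of the other. They are mirror images, and their average is $\pidia$. The copula of $\pi^+_{1/2}$ is the pinwheel copula.

We will often use Hoeffding's identity \cite{CSS}. If $\gamma,\tilde\gamma$ have the same marginals on a compact rectangle, and $f$ is a double primitive of an integrable function $f_{rs}$ up to functions of one variable, then Fubini's theorem gives
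\begin{equation}\label{eq:hoeff}
 \int f\dd(\gamma-\tilde\gamma)=\iint f_{rs}\,(F_\gamma-F_{\tilde\gamma})\dd r\dd s.
\end{equation}
Here $F_\gamma$ is the joint distribution function. We write $H:=F_\gamma-F_{\gant}$, which is nonnegative.

\section{Pinwheels among diamond-type transports}\label{sec:type}

By \eqref{eq:K}, the best diamond-type transport minimizes a quadratic form over a cube. The form is indefinite, but its minimizers can be found exactly.

\begin{theorem}\label{thm:type}
There is a unique $t_*\in(0,1)$ such that
\begin{equation}\label{eq:balance}
 \int_0^{t_*}K(t_*,t)\dd t=\int_{t_*}^1K(t_*,t)\dd t.
\end{equation}
The minimizers of $\Q_{p,q}$ among diamond-type transports are exactly $\pi^+_{t_*}$ and $\pi^-_{t_*}$. The cost is strictly concave on the segment joining them, so $\pidia$ is not a local minimizer. If $\mu=\nu$ and $p=q$, then $t_*=1/2$.
\end{theorem}

The kernel $A_2=2rr'$ has rank one, so $\partial_r\partial_{r'}\log A_2=0$. Above exponent two this derivative has a sign.

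\begin{lemma}\label{lem:rr}
For $p>2$, we have $\partial_r\partial_{r'}\log A_p<0$ on $(0,\infty)^2$. On each compact subset, it is at most $-c(p-2)$, with $c>0$ independent of $p\in(2,3]$.
\end{lemma}

\begin{proof}
Put $z=|r-r'|/(r+r')\in[0,1)$. Differentiation gives
\[
 -\partial_r\partial_{r'}\log A_p=\frac{p(r+r')^{2p-2}}{4A_p^2}\,g(z),\qquad
 g(z):=1-z^{2p-2}-(p-1)z^{p-2}(1-z^2).
\]
We have $g(1)=0$. Using $z^p\ge z^2(1+(p-2)\log z)$, we find for $0<z<1$ that
\[
 -g'(z)=(p-1)z^{p-3}(2z^p+p-2-pz^2)\ge(p-2)z^{p-3}(1-z^2+2z^2\log z)>0.
\]
Both claims follow by integrating from $z$ to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
By Lemma~\ref{lem:rr} and the strict monotonicity of $r_t$ and $s_t$,
\begin{equation}\label{eq:rr}
 t\mapsto K(u',t)/K(u,t)\ \text{ is strictly decreasing whenever } u<u'.
\end{equation}
Consider the continuous function $\rho(u,v)=\int_0^vK(u,t)\dd t\big/\int_v^1K(u,t)\dd t$. It increases strictly from $0$ to $\infty$ in $v$, and it increases in $u$ by \eqref{eq:rr}. Hence $\rho(u,u)=1$ has exactly one solution $t_*$.

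Let $k_*(t)=\sgn(t-t_*)$ and
\[
 D(t,t'):=\frac{K(t,t_*)K(t_*,t')}{K(t_*,t_*)}-K(t,t').
\]
By \eqref{eq:rr}, the sign of $D(t,t')$ is $k_*(t)k_*(t')$. Therefore, for $|k|\le1$,
\begin{align*}
 \iint K(t,t')k(t)k(t')\dd t\dd t'
 &=\frac{\big(\int K(t_*,t)k(t)\dd t\big)^2}{K(t_*,t_*)}
  -\iint|D(t,t')|\,(kk_*)(t)\,(kk_*)(t')\dd t\dd t'\\
 &\ge-\iint|D(t,t')|\dd t\dd t'.
\end{align*}
Equality requires $k=k_*$ a.e.\ or $k=-k_*$ a.e., and these two choices attain it by \eqref{eq:balance}. For $k=\lambda k_*$ the form equals $-\lambda^2\iint|D|$, which is strictly concave in $\lambda$. Finally, if $\mu=\nu$ and $p=q$, then $K(1/2,t)=K(1/2,1-t)$.
\end{proof}

\begin{example}
Let $\mu=\nu=\U[-1,1]$ and $p=q=4$. Then $A_4=4rr'(r^2+r'^2)$, and $\int_0^1t^3(1-t)k_*(t)\dd t=1/32$. The diamond has cost $314/1575$ and the pinwheels have cost $314/1575-1/32$, a saving of about $16\%$.
\end{example}

\section{Pinwheel transports in QOT}\label{sec:main}

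We now let all couplings compete.
\begin{itemize}
\item Theorem~\ref{thm:criterion} is a criterion for global optimality that needs no convexity.
\item Theorem~\ref{thm:exact} gives rectangular problems solved exactly by pinwheels.
\item Theorems~\ref{thm:selection} and~\ref{thm:uniform} allow marginals with mass near the origin.
\end{itemize}

\subsection{A criterion for the optimality of the pinwheels}\label{sec:crit}

\begin{assumption}\label{ass}
The intervals $I,J$ are compact, and $\mua,\nua$ have densities bounded by a constant $f_{\max}$.
\end{assumption}

Put $r_*=r_{t_*}$ and $s_*=s_{t_*}$, and define
\[
 P_p(r,r'):=\frac{A_p(r,r_*)A_p(r_*,r')}{A_p(r_*,r_*)},\qquad
 D_p:=P_p-A_p,\qquad M_p:=\frac{P_p+A_p}2,\qquad
 b_p:=\partial_r\partial_{r'}B_p.
\]
Define $P_q,D_q,M_q,b_q$ in the same way in the variables $s,s'$, with $s_*$ in place of $r_*$. The kernel
\[
 L(r,s;r',s'):=B_pB_q-|D_p|M_q-M_p|D_q|
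\]
involves the radii only. Two finite constants enter the criterion:
\[
 \kappa:=\inf\partial_r\partial_sL,\qquad
 \Gamma:=4f_{\max}\Big(\|b_p\|_{L^2(I^2)}\max_{J^2}A_q+\|b_q\|_{L^2(J^2)}\max_{I^2}A_p\Big).
\]
The infimum is over $(I\times J)^2$ with $r\ne r_*$ and $s\ne s_*$. The constant $\kappa$ measures how strongly $L$ favors antimonotone radii, and $\Gamma$ controls the term $\mathcal R$ in \eqref{eq:split}. Finally, let
\[
 \Delta(\pi):=\int|xy|\dd(\pi-\pidia)=\iint H\dd r\dd s.
\]
This quantity is nonnegative, and it vanishes exactly on diamond-type transports.

\begin{theorem}\label{thm:criterion}
Under Assumption~\ref{ass}, every $\pi\in\Pi(\mu,\nu)$ satisfies
\[
 \Q_{p,q}(\pi)\ge\Q_{p,q}(\pi^\pm_{t_*})+(2\kappa-\Gamma)\Delta(\pi).
\]
Consequently, for every $\lambda>\Gamma-2\kappa$, the minimizers of $\Q_{p,q}(\pi)+\lambda\int|xy|\dd\pi$ over $\Pi(\mu,\nu)$ are exactly $\pi^+_{t_*}$ and $\pi^-_{t_*}$.
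\end{theorem}

\begin{example}
Let $\mu=\nu=\U[-1,1]$. The classical cost $\int|xy|\dd\pi$ is minimized by all diamond-type transports. Break the tie by adding a small positive multiple of $\Q_{p,p}$. For $1<p<2$, the only minimizer is then the diamond, by \cite[Theorems 1 and 4]{WZ2}. For every $p>2$, the only minimizers are $\pi^\pm_{1/2}$.
\end{example}

\subsection{Rectangular costs minimized by the pinwheels}\label{sec:rect}

For the next result no classical term is added.

\begin{theorem}\label{thm:exact}
\leavevmode
\begin{enumerate}
\item Suppose that Assumption~\ref{ass} holds and $0\notin I\cup J$. There is $\tau_0>0$ such that, whenever $p,q\ge2$ and $0<p+q-4<\tau_0$, the minimizers of $\Q_{p,q}$ over $\Pi(\mu,\nu)$ are exactly $\pi^+_{t_*}$ and $\pi^-_{t_*}$.
\item Let $p,q>2$ be arbitrary. The same conclusion holds for $\mua=\U[1,1+\delta/p]$ and $\nua=\U[1,1+\delta/q]$, for all sufficiently small $\delta>0$.
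\item If $p,q>2$, the intervals $I,J$ are compact, and $0\in I\cup J$, then no diamond-type transport minimizes $\Q_{p,q}$ over $\Pi(\mu,\nu)$.
\end{enumerate}
\end{theorem}

Part (iii) shows that the condition $0\notin I\cup J$ in (i) is necessary. The obstruction sits at the points where the blades meet the axes.

\subsection{Marginals with mass near the origin}\label{sec:origin}

The obstruction disappears in the limit $p,q\downarrow2$. No density or compactness assumption is needed for this.

\begin{theorem}\label{thm:selection}
Let $\mu,\nu$ have finite moments of some order $\bar p>2$, and define $t_0$ by
\[
 \int_0^{t_0}r_ts_t\dd t=\int_{t_0}^1r_ts_t\dd t.
\]
Let $(p_n,q_n)\to(2,2)$ in $[2,\infty)^2\setminus\{(2,2)\}$, and let $\pi_n$ minimize $\Q_{p_n,q_n}$ over $\Pi(\mu,\nu)$. Then every weak limit point of $(\pi_n)$ is $\pi^+_{t_0}$ or $\pi^-_{t_0}$.
\end{theorem}

If $\nu$ is a dilation of $\mu$, for instance if both are centered Gaussian, then $t_0=1/2$. The limiting copulas are then the pinwheel copula and its mirror image.

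For uniform marginals we can also describe the minimizers before the limit is taken.

\begin{theorem}\label{thm:uniform}
Let $\mu=\nu=\U[-1,1]$ and $p=q=2+\tau$. For all sufficiently small $\tau>0$, the functional $\Q_{p,p}$ has exactly two minimizers over $\Pi(\mu,\nu)$: a coupling $\pi^*$ and its mirror image. The coupling $\pi^*$ is invariant under the quarter turn, and its support consists of the four rotations of
\[
 \{(x,1-x):\tfrac12\le x\le1-h\}\ \cup\ \{(x,s_\pm(x)):1-h\le x\le1\}.
\]
Here $s_-(1-h)=0$, $s_-'=\frac12+O(\tau)$, $s_+(x)=s_-(x)+1-x$, and
\[
 h=c_0\tau+O(\tau^2),\qquad c_0:=\tfrac94\log3-\tfrac{10}3\log2=0.161\ldots.
\]
Moreover, $\Q_{p,p}(\pi^\pm_{1/2})-\Q_{p,p}(\pi^*)=O(\tau^4)$.
\end{theorem}

The first blade thus follows the diamond up to $(1-h,h)$, touches the side of the square at height about $h/2$, and folds back to $(1-h,0)$. Because of these hooks, neither $\pi^*$ nor its transpose is Monge.

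\section{Proofs of results in Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of results in Section~\ref{sec:crit}}

For a finite signed measure $\sigma$ on $I\times J$, write $\mathcal L(\sigma)=\iint L\dd\sigma\dd\sigma$.

\begin{lemma}\label{lem:identity}
Under Assumption~\ref{ass}, every $\pi\in\Pi(\mu,\nu)$ satisfies
\begin{equation}\label{eq:identity}
 \Q_{p,q}(\pi)=\mathcal L(\gamma)+\Sigma(\pi)-\mathcal R(\pi),
\end{equation}
where
\[
 \Sigma(\pi):=\E[\theta\theta'P_pP_q]
 +\E[(|D_p|-\theta\theta'D_p)M_q]+\E[M_p(|D_q|-\theta\theta'D_q)].
\]
The three terms of $\Sigma$ are nonnegative and vanish at $\pi^\pm_{t_*}$. Moreover,
\begin{equation}\label{eq:lower}
 \Q_{p,q}(\pi)\ge\Q_{p,q}(\pi^\pm_{t_*})+2\kappa\Delta(\pi)-\mathcal R(\pi).
\end{equation}
\end{lemma}

\begin{proof}
Insert $A_pA_q=P_pP_q-D_pM_q-M_pD_q$ into \eqref{eq:split} to obtain \eqref{eq:identity}. The first term of $\Sigma$ equals
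\[
 \big(\E[\theta A_p(R,r_*)A_q(S,s_*)]\big)^2\big/K(t_*,t_*),
\]
which vanishes at the pinwheels by \eqref{eq:balance}. The other two terms have nonnegative integrands. By Lemma~\ref{lem:rr},
\begin{equation}\label{eq:signD}
 |D_p|=\sgn(r-r_*)\sgn(r'-r_*)D_p,\qquad |D_q|=\sgn(s-s_*)\sgn(s'-s_*)D_q.
\end{equation}
Under a pinwheel, both products of signs equal $\theta\theta'$, so these terms vanish too. Hence $\Q_{p,q}(\pi^\pm_{t_*})=\mathcal L(\gant)$. Finally, \eqref{eq:hoeff} and $H\ge0$ give
\[
 \mathcal L(\gamma)-\mathcal L(\gant)=\iint L\dd(\gamma-\gant)\dd(\gamma+\gant)\ge2\kappa\Delta(\pi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
We show that $|\mathcal R|\le\Gamma\Delta$. Let $\hat R$ be the function of $S$ for which $(\hat R,S)\sim\gant$. By \eqref{eq:sym}, the expectation $\E[\eta\eta'B_pA_q]$ becomes zero if $R$ is replaced by $\hat R$ or $R'$ by $\hat R'$. Taking a double difference gives
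\begin{equation}\label{eq:double}
 \E[\eta\eta'B_pA_q]=\E\bigg[\eta\eta'A_q\int_{\hat R}^R\int_{\hat R'}^{R'}b_p(r,r')\dd r'\dd r\bigg].
\end{equation}
Let $N(r)$ be the probability that $r$ lies between $R$ and $\hat R$. By the Cauchy--Schwarz inequality, the absolute value of \eqref{eq:double} is at most $\|b_p\|_{L^2(I^2)}\|N\|_2^2\max_{J^2}A_q$.

Since $R$ and $\hat R$ have the same law, $N(r_t)=2\PP(R\le r_t,S<s_t)=2H(r_t,s_t)$. The function $H(r_t,\cdot)$ is nonnegative, is $f_{\max}$-Lipschitz, and vanishes at both ends of $J$. Its integral is therefore at least $H(r_t,s_t)^2/f_{\max}$, and so $\|N\|_2^2\le4f_{\max}\Delta(\pi)$. The other term of $\mathcal R$ is bounded in the same way.

The stated inequality now follows from \eqref{eq:lower}. If $\lambda>\Gamma-2\kappa$, it forces every minimizer to have $\Delta=0$, and Theorem~\ref{thm:type} applies.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:rect}}

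\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) As $p\downarrow2$, we have $A_p\to2rr'$ and $B_p\to r^2+r'^2$ in $C^1(I^2)$. Since $r_*\ge\min I>0$, also $D_p\to0$ in $C^1(I^2)$. The same holds in the second coordinate, so $\kappa\to4\min I\min J>0$. On the other hand,
\[
 b_p(r,r')=\tfrac12p(p-1)\big((r+r')^{p-2}-|r-r'|^{p-2}\big)
\]
tends to zero in $L^2(I^2)$, so $\Gamma\to0$. Apply Theorem~\ref{thm:criterion} with $\lambda=0$.

\smallskip
(ii) Let $\delta\downarrow0$; all error terms below are uniform in $\pi$. Both radii tend to $1$, so
\[
 \Q_{p,q}(\pi)=2^{p+q-2}\big(1+(\E\theta)^2\big)+o(1).
\]
Comparison with $\pidia$ shows that minimizers have $\E\theta=o(1)$. Uniformly on $I^2$,
\[
 \partial_rB_p\to p2^{p-2},\qquad \partial_rD_p\to0,\qquad
 b_p\to p(p-1)2^{p-3},\qquad A_p\to2^{p-1},
\]
and similarly on $J^2$. In particular, $\kappa\to\kappa_0:=pq2^{p+q-4}$.

Put $Z=p(R-1)+q(S-1)-\delta$. Then $R-\hat R=Z/p$ and $\E[Z^2]=2pq\Delta(\pi)$. By \eqref{eq:double} and its counterpart,
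\[
 \mathcal R(\pi)=2^{p+q-4}\Big(\frac{p-1}p(\E[\eta Z])^2+\frac{q-1}q(\E[\varepsilon Z])^2\Big)+o(1)\E[Z^2].
\]
The Gram matrix of $\varepsilon,\eta$ has largest eigenvalue $1+|\E\theta|$, so
\[
 (\E[\eta Z])^2+(\E[\varepsilon Z])^2\le(1+|\E\theta|)\E[Z^2].
\]
A minimizer thus satisfies $\mathcal R(\pi)\le2\kappa_0(1-1/\max\{p,q\}+o(1))\Delta(\pi)$. For small $\delta$, inequality \eqref{eq:lower} forces $\Delta(\pi)=0$, and Theorem~\ref{thm:type} applies.

\smallskip
(iii) We may assume that $0\in J$; put $\bar r=\max I$. If a diamond-type transport is a minimizer, then so is $\pi^+_{t_*}$. By first variation, $\pi^+_{t_*}$ then solves the classical transport problem with the $C^2$ cost
\[
 \tilde c(x,y)=\int|x-x'|^p|y-y'|^q\dd\pi^+_{t_*}(x',y').
\]
Its support is therefore $\tilde c$-cyclically monotone \cite[Theorem 1.38]{San}. The support contains the strictly decreasing arc $\{(r_t,s_t):t>t_*\}$, which ends at $(\bar r,0)$. Exchanging the second coordinates of two points near this end gives $\tilde c_{xy}(\bar r,0)\ge0$.

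Since $\partial_sB_q(0,s')=0$, we also have $\tilde c_{xy}(\bar r,0)=\int k_*(t)K(t_*,t)\omega(t)\dd t$, where
\[
 \omega(t):=\frac{\partial_rA_p(\bar r,r_t)}{A_p(\bar r,r_t)}\cdot
 \frac{A_p(\bar r,r_t)}{A_p(r_*,r_t)}\cdot
 \lim_{s\downarrow0}\frac{A_q(s,s_t)}{sA_q(s_*,s_t)}.
\]
The three factors are positive. By Lemma~\ref{lem:rr} they are nonincreasing in $t$, and the first is strictly decreasing. Hence \eqref{eq:balance} yields the contradiction
\[
 \tilde c_{xy}(\bar r,0)=\int k_*(t)K(t_*,t)\big(\omega(t)-\omega(t_*)\big)\dd t<0.\qedhere
\]
\end{proof}

\subsection{Proof of results in Section~\ref{sec:origin}}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Put $\tau_n=p_n+q_n-4$. Passing to a subsequence, assume that $\pi_n\to\pi$ weakly and $(p_n-2,q_n-2)/\tau_n\to(\alpha,\beta)$. Define
\[
 \mathcal I_1(\pi)=\E\big[(X-X')^2(Y-Y')^2\log|X-X'|\big],
\]
and define $\mathcal I_2$ with $\log|Y-Y'|$ instead. Both functionals are lower semicontinuous and bounded below on $\Pi(\mu,\nu)$, because $u^2\log|u|\ge-1$ and the second moments are fixed.

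For $(p,q)$ near $(2,2)$, the derivatives of the cost and of $A_pA_q$ with respect to the exponents are bounded by a multiple of $(1+R+R')^{\bar p}(1+S+S')^{\bar p}$. This bound is integrable under every diamond-type transport, so for these we may differentiate under the integral sign. In particular, $\mathcal I:=\alpha\mathcal I_1+\beta\mathcal I_2$ is finite on them.

By \cite[Theorem 4(iii)]{WZ2}, the minimizers of $\Q_{2,2}$ are the couplings $\pi_k$ with $\int r_ts_tk(t)\dd t=0$. One of them is $\pi^+_{t_0}$. The inequality $e^u\ge1+u$ and the optimality of $\pi_n$ give
\begin{align*}
 \Q_{2,2}(\pi_n)+(p_n-2)\mathcal I_1(\pi_n)+(q_n-2)\mathcal I_2(\pi_n)
 &\le\Q_{p_n,q_n}(\pi^+_{t_0})\\
 &=\min\Q_{2,2}+\tau_n\mathcal I(\pi^+_{t_0})+o(\tau_n).
\end{align*}
By lower semicontinuity, $\pi$ minimizes $\Q_{2,2}$, so $\pi=\pi_k$ with $\int r_ts_tk(t)\dd t=0$. Subtracting $\min\Q_{2,2}$ and dividing by $\tau_n$ also gives $\mathcal I(\pi_k)\le\mathcal I(\pi^+_{t_0})$.

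Let $\Lambda$ be the derivative of $\log K$ at $(p,q)=(2,2)$ in the direction $(\alpha,\beta)$. Differentiating \eqref{eq:K} gives
\[
 \mathcal I(\pi_k)=\mathcal I(\pidia)+4\iint\Lambda(t,t')\,r_ts_tk(t)\,r_{t'}s_{t'}k(t')\dd t\dd t'.
\]
The constraint on $k$ allows us to replace $\Lambda(t,t')$ by
\[
 \Lambda(t,t')-\Lambda(t,t_0)-\Lambda(t_0,t')+\Lambda(t_0,t_0);
\]
the added terms are integrable by the bound above. By the quantitative part of Lemma~\ref{lem:rr}, this expression has sign $-\sgn(t-t_0)\sgn(t'-t_0)$. The only minimizers are therefore $k(t)=\pm\sgn(t-t_0)$, and so $\pi=\pi^\pm_{t_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Here $r_*=s_*=1/2$. We use \eqref{eq:identity} again, now centered at a minimizer of $\mathcal L$ instead of $\gant$. The letters $c,C$ denote positive absolute constants, and $\tau$ is small.

\smallskip\noindent\textbf{Step I: kernel estimates.}
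Uniformly on $[0,1]^2$, the functions $A_p-2rr'$ and $B_p-r^2-r'^2$ and their first derivatives are $O(\tau)$. Their second derivatives are $O(\tau(1+|\log|r-r'||))$. Also, $P_p(r,r')=a(r)a(r')$ with $a(r)=A_p(r,\frac12)/A_p(\frac12,\frac12)^{1/2}$. The function $a(r)-\sqrt2r$ and its derivative are $O(\tau)$, and $a''=O(\tau)$ on $[0,\frac13]\cup[\frac34,1]$.

By \eqref{eq:signD}, and since $D_p$ vanishes when $r$ or $r'$ equals $1/2$, the mixed derivative of $|D_p|$ is $\pm\partial_r\partial_{r'}D_p$, with no singular part. Hence $\partial_r\partial_{r'}\partial_s\partial_{s'}L$ has $L^2$ norm $O(\tau)$. Applying \eqref{eq:hoeff} twice, we get
\begin{equation}\label{eq:Lsmall}
 |\mathcal L(\gamma-\tilde\gamma)|\le C\tau\|F_\gamma-F_{\tilde\gamma}\|_2^2
\end{equation}
for any two couplings $\gamma,\tilde\gamma$ of the radii.

Next, put $G_\eta(r,s)=\E[\eta;R>r,S>s]$, and define $G_\varepsilon$ similarly. In $\E[\eta\eta'B_pA_q]$, relation \eqref{eq:sym} lets us replace $B_p$ by $\int_0^R\int_0^{R'}b_p$, while $A_q=\int_0^S\int_0^{S'}\partial_s\partial_{s'}A_q$. This expectation is thus the quadratic form with kernel $b_p\,\partial_s\partial_{s'}A_q$ evaluated at $G_\eta$. Consequently,
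\begin{equation}\label{eq:Rsmall}
 |\mathcal R(\pi)|\le C\tau\big(\|G_\eta\|_2^2+\|G_\varepsilon\|_2^2\big).
\end{equation}

\smallskip\noindent\textbf{Step II: construction of the hooks.}
Let $\gamma^*$ minimize $\mathcal L$ among the couplings of the radii that are invariant under $(r,s)\mapsto(s,r)$. Put
\[
 \ell(r,s)=\int L(r,s;r',s')\dd\gamma^*(r',s'),\qquad W=\ell_{rs},\qquad
 \Omega=[\tfrac34,1]\times[0,\tfrac13].
\]
The function $W$ is symmetric, and $W=4rs+O(\tau)$ a.e.\ by Step I. On $\Omega$ it is $C^1$, with $W_r=4s+O(\tau)$ and $W_s=4r+O(\tau)$, because the logarithmic errors are integrated against uniform marginals.

For $\frac34\le r\le1$ and $0\le u\le\frac1{12}$, let $\Phi(r,u)=\int_0^1W(r,u+(1-r)v)\dd v$. Then
\[
 \Phi(r,u)=4ru+2r(1-r)+O(\tau)\quad\text{in }C^1.
\]
In particular, $\Phi$ increases in $u$ and decreases in $r$. Let $s_-(r)$ be the least $u\ge0$ with $\Phi(r,u)\ge0$, and set $s_+(r)=s_-(r)+1-r$. There is $h\in[0,C\tau]$ such that $s_-(r)>0$ exactly when $r>1-h$. On that range $s_-=O(\tau)$, and the implicit function theorem gives $s_\pm'=\mp\frac12+O(\tau)$.

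The intervals $E_r:=[s_-(r),s_+(r)]$ have length $1-r$ and are nested, shrinking from $[0,\frac14]$ to a point. Modify $\gant$ inside $[1-h,1]\times[0,h]$ by setting $R=\max\{r:S\in E_r\}$, and modify it symmetrically in the transposed square. Call the result $\hat\gamma$. It has uniform marginals, it is invariant under transposition, and under it $\{R>r\}=\{S\in E_r\}$ a.s.\ for every $r\ge\frac34$.

\smallskip\noindent\textbf{Step III: stability of the radii.}
For an arbitrary coupling $\gamma$ of the radii, put
\[
 G=F_\gamma-F_{\hat\gamma},\qquad V=\int\ell\dd(\gamma-\hat\gamma)=\iint WG.
\]
We split the last integral over $\Omega$, its transpose, and the rest $\Omega_0$ of the unit square.

Fix $r\in(\frac34,1)$. Let $\rho_r(s)=\PP(R>r\mid S=s)$ and $\chi_r=|\rho_r-\one_{E_r}|$. The function $\rho_r-\one_{E_r}$ has integral zero, and $G(r,s)=\int_s^1(\rho_r-\one_{E_r})$. Hence
\[
 \int_0^{1/3}W(r,s)G(r,s)\dd s=\int_0^1\phi\,(\rho_r-\one_{E_r}),\qquad
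 \phi(s):=\int_{s_+}^{\min\{s,1/3\}}W(r,u)\dd u.
\]
On $[0,\frac13]$, the function $\phi(s)-(s-s_-)(s-s_+)$ is convex. It vanishes at $s_+$, and it is nonpositive at $s_-$, with equality if $s_->0$. It is therefore nonpositive on $E_r$ and nonnegative on $[0,\frac13]\setminus E_r$. It follows that $\phi\ge1/144$ on $[\frac13,1]$, and that
\begin{equation}\label{eq:column}
 \int_0^{1/3}W(r,s)G(r,s)\dd s\ge c\,e(r),\qquad e(r):=\int_0^1|s-s_-|\,|s-s_+|\,\chi_r(s)\dd s.
\end{equation}

On $\Omega_0$ we have $G=H\ge0$, and $H$ is nondecreasing in each variable on $\{r+s\le1\}$. Translate the part of $\Omega_0$ with $s<\frac18$ upward by $\frac18$, and then the part with $r<\frac18$ to the right by $\frac18$. This shows that at least a quarter of $\iint_{\Omega_0}H$ comes from $\{r,s\ge\frac18\}$. Since $W=4rs+O(\tau)$, we obtain $\iint_{\Omega_0}WH\ge c\iint_{\Omega_0}H$. Together with \eqref{eq:column}, this gives
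\begin{equation}\label{eq:V}
 \iint_{\Omega_0}H+\int_{3/4}^1(e+e^\top)\le CV,
\end{equation}
where $\top$ marks the quantities defined with the two radii exchanged.

We draw two consequences. Let $u$ be the distance from $s$ to the midpoint of $E_r$, and let $d=(1-r)/2$. The weight in $e(r)$ is $|u^2-d^2|$, which dominates both $d|u-d|$ and $u^{1/2}|u^{3/2}-d^{3/2}|$. For $0\le\chi\le1$ we have $\int|v-v_0|\chi(v)\dd v\ge\frac14(\int\chi)^2$. Applying this on each side of the midpoint, with $v=u$ and with $v=u^{3/2}$, gives
\begin{equation}\label{eq:bathtub}
 (1-r)\Big(\int\chi_r\Big)^2+\Big(\int u^{1/2}\chi_r\Big)^2\le Ce(r).
\end{equation}
Put $\Psi_r(s)=\min\{\int_0^s\chi_r,\int_s^1\chi_r\}$. This is at most the integral of $\chi_r(s')$ over those $s'$ for which $s$ lies between $s'$ and the midpoint. Minkowski's inequality thus gives $\|\Psi_r\|_2\le\int u^{1/2}\chi_r$. Since $|G(r,s)|\le\Psi_r(s)$ and $H\le1$, the first consequence is
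\begin{equation}\label{eq:coercive}
 \|G\|_2^2+\int_{3/4}^1\big(\|\Psi_r\|_2^2+\|\Psi_r^\top\|_2^2\big)\dd r\le CV.
\end{equation}

The second concerns $N(r)=2H(r,1-r)$, from the proof of Theorem~\ref{thm:criterion}. It equals $\int\chi_r$ for $\frac34<r<1-h$, and $\int\chi^\top_{1-r}$ for $h<r<\frac14$. For $\frac14\le r\le\frac34$, we have $N(r)^2\le8\int_0^{1-r}H(r,s)\dd s$ because $H(r,\cdot)$ is $1$-Lipschitz. Set $\delta=\sqrt\tau$, which exceeds $h$. Then \eqref{eq:V} and \eqref{eq:bathtub} give
\begin{equation}\label{eq:N}
 \int_\delta^{1-\delta}N(r)^2\dd r\le CV/\delta.
\end{equation}

For $\gamma=\gamma^*$, first-order optimality gives $V\le0$. Hence $\gamma^*=\hat\gamma$ by \eqref{eq:coercive}.

\smallskip\noindent\textbf{Step IV: stability of the signs.}
Let $\pi$ be any coupling, with radial law $\gamma$, and write $\Sigma=\Sigma(\pi)$. Since $a(r)\ge cr$, we have $P_p\ge crr'$ and $M_q\ge css'$. Integrating Lemma~\ref{lem:rr}, with its quantitative part on $[\frac14,1]^2$, gives
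\[
 |\log(A_p/P_p)|\ge c\tau|r-\tfrac12|\,|r'-\tfrac12|.
\]
Hence $|D_p|M_q\ge c\tau ww'$, where $w:=RS|R-\frac12|$. Let $\mathcal B=\{\theta\ne\sgn(R-\frac12)\}$. The second term of $\Sigma$ and \eqref{eq:signD} yield
\[
 \Sigma\ge c\tau\,\E[w;\mathcal B]\,\E[w;\mathcal B^c].
\]
Reflecting $\pi$ in an axis exchanges $\mathcal B$ and $\mathcal B^c$ and preserves the cost. We may therefore assume that $\E[w;\mathcal B^c]\ge\E[w]/2\ge c$.

Let $\mathcal F=\{|R+S-1|>\frac14\}$. Apply \eqref{eq:hoeff} to a smooth majorant of $\one_{\mathcal F}$ that vanishes on $\{|r+s-1|\le\frac18\}$, a set containing the support of $\gamma^*$. This gives $\PP(\mathcal F)\le C\|G\|_2$. Outside $\mathcal F$, at most one of the three factors of $w$ is below $\frac18$, so $\PP(w<t,\mathcal F^c)\le Ct$ for all $t>0$. Consequently $\E[w;\mathcal B]\ge c\,\PP(\mathcal B\setminus\mathcal F)^2$, and $m:=\PP(\mathcal B\cup\mathcal F)$ satisfies
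\begin{equation}\label{eq:m}
 m^2\le C(\Sigma/\tau+V).
\end{equation}
Outside $\mathcal B\cup\mathcal F$, we have $\eta=\varepsilon$ if $R>\frac34$ or $S<\frac14$, and $\eta=-\varepsilon$ if $R<\frac14$ or $S>\frac34$. We use this and \eqref{eq:sym} to bound $G_\eta(r,s)$ in three ranges.

\begin{itemize}
\item If $\delta\le r\le1-\delta$, then
\[
 |G_\eta(r,s)|=\big|\E[\eta(\one_{\{R>r\}}-\one_{\{S<1-r\}});S>s]\big|\le N(r).
\]

\item If $r>\frac34$, then $|\E[\eta\one_{\{R>r\}}\mid S]|\le\min\{\rho_r(S),1-\rho_r(S)\}\le\chi_r(S)$. Also $|\E[\eta;R>r]|=|\E[\eta-\varepsilon;R>r]|\le2m$. Hence
\begin{equation}\label{eq:tip}
 \max\big\{|\E[\eta;R>r,S>s]|,\ |\E[\eta;R>r,S\le s]|\big\}\le\Psi_r(s)+2m.
\end{equation}
We use this bound on $G_\eta$ for $r>1-\delta$.

\item If $r<\delta$, then $G_\eta(r,s)=-\E[\eta;R\le r,S>s]$ differs from $\E[\varepsilon;R\le r,S>s]$ by at most $2m$. For $s>\frac34$, the last expectation is bounded in absolute value by $\Psi_s^\top(r)+2m$, by the transpose of \eqref{eq:tip}. For $s<\frac34$, it equals $-\E[\varepsilon;R\le r,S\le s]$ and is bounded by $F_\gamma(r,s)=G(r,s)$.
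\end{itemize}
The term $m$ occurs only on a set of area $2\delta$. The same bounds hold for $G_\varepsilon$ with the coordinates exchanged. By \eqref{eq:coercive}, \eqref{eq:N} and \eqref{eq:m},
\begin{equation}\label{eq:odd}
 \|G_\eta\|_2^2+\|G_\varepsilon\|_2^2\le C(V/\delta+\delta m^2)\le C\tau^{-1/2}(V+\Sigma).
\end{equation}

\smallskip\noindent\textbf{Step V: optimality and uniqueness.}
Define $\pi^*$ by taking $(R,S)\sim\gamma^*$, an independent fair sign $\varepsilon$, and $\eta=\varepsilon\sgn(R-S)$. This coupling is invariant under the quarter turn, has the stated support, and satisfies $\mathcal R(\pi^*)=0$. The first term of $\Sigma(\pi^*)$ vanishes because $\gamma^*$ is invariant under transposition, and the other two vanish by \eqref{eq:signD}. Combining \eqref{eq:identity}, \eqref{eq:Lsmall}, \eqref{eq:Rsmall}, \eqref{eq:coercive} and \eqref{eq:odd}, we get
\begin{equation}\label{eq:final}
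 \Q_{p,p}(\pi)-\Q_{p,p}(\pi^*)=2V+\mathcal L(\gamma-\gamma^*)+\Sigma-\mathcal R(\pi)\ge(1-C\sqrt\tau)(V+\Sigma).
\end{equation}
Thus $\pi^*$ is a minimizer. If $\pi$ is also one, then $V=\Sigma=0$, and so $\gamma=\gamma^*$, $m=0$ and $G_\eta=G_\varepsilon=0$. This determines the conditional means of $\theta,\eta,\varepsilon$ given $(R,S)$. Hence $\pi=\pi^*$, up to the reflection made in Step IV.

\smallskip\noindent\textbf{Step VI: the size of the hooks.}
For $(r,s)\in\Omega$, \eqref{eq:signD} shows that $L=B_pB_q+\sgn(r'-\frac12)(A_pA_q-P_pP_q)$ for $\gamma^*$-a.e.\ $(r',s')$. The term with $P_pP_q$ integrates to zero, and $\partial_sB_q(0,s')=0$. Moreover, $\gamma^*$ arises from $\gant$ by moving mass $O(\tau)$ over a distance $O(\tau)$, away from $r'=\frac12$. Therefore
\begin{align*}
 W(1,0)&=\frac{p^2}2\int_0^1\big((1-t^2)^{p-1}-(1-t)^{2p-2}\big)\sgn(t-\tfrac12)\dd t+O(\tau^2)\\
 &=2\tau\int_0^1\big((1-t^2)\log(1-t^2)-2(1-t)^2\log(1-t)\big)\sgn(t-\tfrac12)\dd t+O(\tau^2).
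\end{align*}
The two summands contribute $\frac{19}6\log2-\frac94\log3+\frac16$ and $\frac16\log2-\frac16$ to the last integral. Hence $\Phi(1,0)=W(1,0)=-2c_0\tau+O(\tau^2)$, which is negative. So $h>0$ and $\Phi(1-h,0)=0$. Since $\Phi_r(r,0)=-2+O(\tau)$ on $[1-h,1]$, we conclude that $h=c_0\tau+O(\tau^2)$.

Finally, take $\pi=\pi^+_{1/2}$ in \eqref{eq:final}. Then $\Sigma=\mathcal R(\pi)=0$, and $G$ is supported on two squares of side $h$, on which $G$ and $W$ are $O(\tau)$. The difference of the costs is thus $O(\tau^4)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Exponent two separates two regimes of the rectangular QOT problem. Just below it, convexity forces a unique minimizer with all the symmetries of the marginals. Just above it, reverse regularity makes the sign of $XY$ switch once, and the diamond gives way to a pair of pinwheels. For uniform marginals, the pinwheels carry hooks at the axes.

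Theorems~\ref{thm:type} and~\ref{thm:criterion} hold for all exponents above two. Our exact solutions of the unrestricted rectangular problem, however, need exponents near two or concentrated radii, and we have not computed the thresholds. We do not know whether a hooked pinwheel remains optimal for uniform marginals and every $p=q>2$. We have also not treated the mixed case $q<2<p$.

\begin{thebibliography}{99}

\bibitem{AB} G.~Anzellotti and S.~Baldo. Asymptotic development by $\Gamma$-convergence. \emph{Appl. Math. Optim.}, 27:105--123, 1993.

\bibitem{CSS} S.~Cambanis, G.~Simons, and W.~Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z. Wahrsch. Verw. Gebiete}, 36:285--294, 1976.

\bibitem{CD} J.-P. Chancelier and M.~De~Lara. Conditional infimum, hidden convexity and S-procedure. arXiv:2609.24661, 2026.

\bibitem{CMP} P.-A. Chiappori, R.~J. McCann, and B.~Pass. Multi- to one-dimensional optimal transport. \emph{Comm. Pure Appl. Math.}, 70:2405--2444, 2017.

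\bibitem{DLM} C.~Davies, T.~Lim, and R.~J. McCann. Classifying minimum energy states for interacting particles: regular simplices. \emph{Comm. Math. Phys.}, 399:577--598, 2023.

\bibitem{Juillet} N.~Juillet. On a solution to the Monge transport problem on the real line arising from the strictly concave case. \emph{SIAM J. Math. Anal.}, 52:4783--4805, 2020.

\bibitem{Karlin} S.~Karlin. \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem{LL} E.~H. Lieb and M.~Loss. \emph{Analysis}. American Mathematical Society, second edition, 2001.

\bibitem{San} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{WZ1} R.~Wang and Z.~Zhang. Quadratic-form optimal transport. arXiv:2501.04658, 2025.

\bibitem{WZ2} R.~Wang and Z.~Zhang. Diamond transports in quadratic-form and distorted optimal transport. arXiv:2607.22589, 2026.

\end{thebibliography}

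\end{document}
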